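# Consistent Bin Budgets for Iterative Discretization Exist for at Most Three Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To discover functional dependencies in mixed-type data, Mandros, Kaltenpoth, Boley, and Vreeken estimate mutual information by discretizing one variable at a time. Each variable receives the partition into at most $l$ bins that maximizes a permutation-corrected score. Its cuts are therefore fixed before the later variables, with which it may interact, have been seen. We determine exactly when this procedure is consistent. For $n$ samples of $m\ge2$ continuous variables and a binary target, it is consistent for all positive Lipschitz densities if and only if $(n/\log n)^{1/3}\ll l\ll n^{1/m}$. Consistent budgets thus form a polynomially wide window for two variables and a logarithmically wide window for three. For four or more variables there are none. Below the window, a strong dependency can receive a score near zero. Above it, irrelevant variables can inflate the score by a constant. Inside it, the procedure succeeds because it spends cuts on noise. Reserving a vanishing fraction of the cuts restores consistency in every dimension.

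**CCS CONCEPTS:** Information systems → Data mining.

**KEYWORDS:** mutual information, supervised discretization, consistency, functional dependency discovery

## 1 INTRODUCTION

In **functional dependency discovery (FDD)**, one searches for sets of variables that approximately determine a target $Y$. A standard score for a set $\mathcal C$ is the **mutual information** $I(\mathcal C;Y)$, or its normalized form, the **fraction of information** $F(\mathcal C;Y)=I(\mathcal C;Y)/H(Y)$. These scores detect interactions such as XOR, which no single variable reveals.

Estimators designed for discrete data require the continuous variables to be discretized, and optimizing over all joint discretizations is expensive. Mandros et al. [8] therefore use **iterative discretization**. They visit the variables once, and give each the partition that maximizes the reliable mutual information [7] together with the partitions already chosen. For exploratory use they recommend **constrained optimal partitioning (cOP)**, which merges $cl$ equal-frequency bins into at most $l$ bins. We call $l$ the **budget**.

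Why should this procedure place cuts where only a later variable will make them useful? The consistency theorem of [8] concerns quantizations that do not depend on the target. For the iterative procedure, consistency is asserted without proof [8, Sec. 4.1], and the choice of $l$ as a function of dimension and sample size is left open [8, Sec. 8]. General results on data-dependent partitions [6, 9, 12] assume that the cells shrink, which is the point in question.

The answer depends on a competition for cuts. Informally, a cut in a region with a smooth marginal signal gains about $n/l^3$ in log-likelihood. In a region without marginal signal, the best spurious cuts gain about $\log n$. Such a region is refined only when the second quantity wins, that is, when $l\gg(n/\log n)^{1/3}$. On the other hand, filling a grid in $m$ dimensions requires $l^m\ll n$.

We prove that these two conditions are together necessary and sufficient for consistency. First, we decompose the score, and derive a small modification that is consistent in every dimension (Sec. 3). Second, we show that small budgets can miss almost all of a strong dependency (Sec. 4). Third, we show that intermediate budgets spread the cuts over the whole axis, even when the same labels have already been used to discretize another variable (Sec. 5). Fourth, we show that large budgets turn a second-order error of the permutation correction into a constant overestimate (Sec. 6). Notation is fixed in Sec. 2, and Sec. 7, 8, and 9 contain related work, discussion, and conclusions.

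## 2 PRELIMINARIES

We observe $n$ i.i.d. samples of continuous variables $\mathcal C=\{C_1,\dots,C_m\}$ and a target $Y\in\{0,1\}$. The class $\mathcal P_m$ consists of the distributions on $[0,1]^m\times\{0,1\}$ whose joint density $f(\mathbf x,y)$ is positive and Lipschitz in $\mathbf x$. An estimator is **consistent on** $\mathcal P_m$ if it converges in probability to $I(\mathcal C;Y)$ for each of them.

We write **w.h.p.** for "with probability tending to one". Implicit constants may depend on the distribution and on fixed parameters. All asymptotic statements also apply along subsequences of $n$. For standard concentration inequalities we refer to [1, 5].

Logarithms are natural, $h$ is the binary entropy, and $\bar\Phi$ is the standard normal tail function. The binary Kullback–Leibler divergence $D$ satisfies

$$2(u-p)^2\le D(u\|p)\le \frac{(u-p)^2}{p(1-p)}. \tag{1}$$

Let $\mathcal G$ divide the samples into cells $z$, of size $n_z$ and label mean $\hat p_z$, and let $\hat q$ be the overall label mean. The **reliable mutual information** $\hat I_0(\mathcal G)$ is the plug-in mutual information between cell and label, minus its average over all permutations of the labels. Equivalently,

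$$n\hat I_0(\mathcal G)=\sum_{z}\big(n_zD(\hat p_z\|\hat q)-\gamma(n_z)\big). \tag{2}$$

Here $\gamma(s)$ is the expectation of $sD(\hat p\|\hat q)$ when $\hat p$ is the mean of $s$ labels drawn without replacement. By (1), $0\le\gamma\le1$. Sums over cells omit empty cells.

Fix an integer $c\ge2$ and a budget $l=l_n$, with $N=cl\le n$. The $a$-th **atom** of a variable consists of the samples with ranks in $(\lfloor (a-1)n/N\rfloor,\lfloor an/N\rfloor]$. A **partition** $\pi$ splits the $N$ atoms into $|\pi|$ intervals, called **bins**. We write $|B|$ for the number of atoms in an interval $B$. A **grid** $\mathcal G$ is a product of partitions of different variables, and $|\mathcal G|$ counts its cells, including empty ones.

The **mixed estimator** of [8, Alg. 1], instantiated with $\hat I_0$ and cOP, first sorts the variables by decreasing marginal score $\max_{|\pi|\le l}\hat I_0(\pi)$. At **stage** $j$ it chooses for the $j$-th variable

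$$\pi_j\in\arg\max_{|\pi|\le l}\ \hat I_0(\pi_1\times\dots\times\pi_{j-1}\times\pi),$$

breaking ties by a fixed order on partitions. It returns $\hat I_{\rm MX}=\hat I_0(\pi_1\times\dots\times\pi_m)$. A single bin is always a candidate, so the score never decreases between stages.

We make two simplifications. The estimator depends only on ranks, and transforming each variable by its distribution function preserves $\mathcal P_m$, so we assume uniform marginals. Moreover, a statement that holds w.h.p. for each of the $m!$ fixed orders holds w.h.p. for the sorted order, so we analyze the stages in the fixed order $C_1,\dots,C_m$.

Finally, we use two properties of the sample that hold w.h.p. The $i$-th smallest value $x_{(i)}$ of every variable satisfies

$$|x_{(i)}-i/n|\le\sqrt{\log n/n}\quad\text{for all } i, \tag{3}$$

and the number of samples in every axis-parallel box $Q$ is

$$nP(Q)+O\big(\sqrt{nP(Q)\log n}+\log n\big). \tag{4}$$

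The first is the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from Bernstein's inequality and a union bound over boxes with corners in $n^{-1}\mathbb Z^m$.

## 3 CONSISTENCY OF ITERATIVE DISCRETIZATION

In this section we state the main result and set up the tools for its proof.

**Theorem 3.1.** *Let $m\ge2$ and $c\ge2$. The estimator $\hat I_{\rm MX}$ is consistent on $\mathcal P_m$ if and only if*

$$\frac{l^3\log n}{n}\to\infty\qquad\text{and}\qquad\frac{l^m}{n}\to0. \tag{5}$$

*In particular, a consistent budget exists if and only if $m\le3$. If (5) fails, consistency fails for an infinitely differentiable density under which $C_1,\dots,C_m$ are independent and uniform.*

The proof is completed at the end of Sec. 6. To analyze stage $j$, we condition on the samples of $C_1,\dots,C_j$. The labels $Y_i$ are then independent, with means $\eta_i=\eta(\mathbf x_i)$. The function $\eta=P(Y=1\mid C_1,\dots,C_j)$ is Lipschitz and bounded away from $0$ and $1$.

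For a cell $z$, let $\bar p_z$ and $\tau_z^2$ be the mean and the variance of the numbers $\eta_i$, $i\in z$. Put $\xi_z=n_zD(\hat p_z\|\bar p_z)$, and let $\bar\xi_z$ be its conditional expectation for the fixed cell $z$. By (1), $0\le\bar\xi_z\le1$. With $\ell_i(p)=Y_i\log p+(1-Y_i)\log(1-p)$, define the **noise**, the **bias**, and the **loss** of a grid by

$$W=\sum_z(\xi_z-\bar\xi_z),\qquad b=\sum_z\big(\bar\xi_z-\gamma(n_z)\big),\qquad \lambda=\sum_z\sum_{i\in z}\big(\ell_i(\eta_i)-\ell_i(\bar p_z)\big).$$

Since $n_zD(\hat p_z\|p)=\sum_{i\in z}(\ell_i(\hat p_z)-\ell_i(p))$ for every $p$, Eq. (2) becomes

$$n\hat I_0(\mathcal G)=R+W(\mathcal G)+b(\mathcal G)-\lambda(\mathcal G). \tag{6}$$

The term $R=\sum_i(\ell_i(\eta_i)-\ell_i(\hat q))$ does not depend on the grid, and $R/n\to I(C_1,\dots,C_j;Y)$ by the law of large numbers. Clearly $|b(\mathcal G)|\le|\mathcal G|$.

We compare the loss with $\Lambda(\mathcal G)=\sum_zn_z\tau_z^2$, which does not increase under refinement. A **partial grid** is a product of families of disjoint intervals that need not cover their axes.

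**Lemma 3.2.** *Let $l\to\infty$. W.h.p., all partial grids satisfy $|W(\mathcal G)|=O(\sqrt{|\mathcal G|N}+N)$, and all grids satisfy*

$$\Lambda(\mathcal G)-O(N)\le\lambda(\mathcal G)\le O(\Lambda(\mathcal G)+N).$$

*Proof.* There are at most $3^{mN}$ partial grids, since each atom is unused, starts an interval, or continues one. For a fixed partial grid the $\xi_z$ are independent. By (1) and Hoeffding's inequality, they are uniformly sub-exponential. Bernstein's inequality gives the first bound with failure probability at most $2e^{-2mN}$.

By (1), the conditional mean of $\lambda$ lies between $2\Lambda$ and $O(\Lambda)$. The deviation from this mean is

$$\sum_z\sum_{i\in z}(Y_i-\eta_i)(\operatorname{logit}\eta_i-\operatorname{logit}\bar p_z).$$

By Hoeffding's inequality, its absolute value is $O(\sqrt{\Lambda N})\le\Lambda+O(N)$, with the same failure probability. A union bound finishes the proof. □

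Next we expand the bias, using the classical second-order calculation for the plug-in entropy [4]. Let $\psi(p)=1/(12p(1-p))$.

**Lemma 3.3.** *W.h.p., uniformly over nonempty cells,*

$$\bar\xi_z-\gamma(n_z)=\frac{\psi(\bar p_z)-\psi(\hat q)}{n_z}+O\Big(n_z^{-3/2}+\tau_z^2+\frac{n_z}{n}\Big).$$

*Proof.* See the Appendix. □

Consistency now reduces to a question about the first $m-1$ stages.

**Lemma 3.4.** *Let $m\ge1$, $l\to\infty$, and $l^m=o(n)$. Suppose that for every $\epsilon>0$, w.h.p. all bins of $\pi_1,\dots,\pi_{m-1}$ have fewer than $\epsilon N$ atoms. Then $\hat I_{\rm MX}\to I(\mathcal C;Y)$ in probability.*

*Proof.* Every candidate grid at stage $m$ has $o(n)$ cells, and $N=o(n)$. Lemma 3.2 gives $W=o(n)$, $b=o(n)$, and $\lambda\ge-o(n)$, uniformly over candidates. By (6), $\hat I_{\rm MX}\le R/n+o(1)$.

Now take any candidate for $\pi_m$ whose bins have $o(N)$ atoms, such as $l$ equal bins. By (3), the cells of the resulting grid have diameter $O(\epsilon)$, so $\Lambda=O(\epsilon^2n)$. Optimality of $\pi_m$ gives $\hat I_{\rm MX}\ge R/n-O(\epsilon^2)-o(1)$. □

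The case $m=1$ shows that the marginal scores are consistent when $l\to\infty$ and $l=o(n)$. The lemma also yields a repair. Define **anchored cOP** by allowing only partitions that have a cut after every $\lceil c\sqrt l\rceil$ atoms. This reserves at most $\sqrt l$ cuts. The score (2) is additive over the bins of the current variable, so dynamic programming still finds the optimum.

**Corollary 3.5.** *With anchored cOP, the mixed estimator is consistent on $\mathcal P_m$ for every $m$, whenever $l\to\infty$ and $l^m=o(n)$.*

*Proof.* All candidate bins have $o(N)$ atoms, so the proof of Lemma 3.4 applies. □

From here on we study the original estimator.

## 4 SMALL BUDGETS

We begin with an exchange argument for the first stage. The **merge cost** of consecutive intervals $B_1,\dots,B_k$ is

$$\Gamma(B_1,\dots,B_k)=\min_p\sum_{t=1}^k n_{B_t}D(\hat p_{B_t}\|p).$$

It is the amount by which merging them lowers the plug-in part of (2). Let $G_a$ be the merge cost of atoms $a$ and $a+1$, whose label means we denote by $\hat p_a$ and $\hat p_{a+1}$. By (1),

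$$G_a\ge\lfloor n/N\rfloor(\hat p_a-\hat p_{a+1})^2. \tag{7}$$

**Lemma 4.1.** *Suppose that $\pi_1$ has no cut between atoms $a$ and $a+1$. Then*

1. *$G_a\le4$ if $|\pi_1|\le l-3$;*
2. *$G_a\le\Gamma(B_1,\dots,B_4)+5$ for any four consecutive bins of $\pi_1$.*

*Proof.* Make atoms $a$ and $a+1$ bins of their own. This splits one bin into at most four. It raises the plug-in part of (2) by at least $G_a$, and the sum of the corrections $\gamma$ by at most $4$. Optimality of $\pi_1$ gives the first claim.

For the second, merge $B_1,\dots,B_4$ beforehand. This frees three cuts and lowers (2) by at most $\Gamma(B_1,\dots,B_4)+1$. □

A weak but rapidly varying marginal signal can therefore absorb nearly the entire budget.

**Theorem 4.2.** *Let $m\ge2$ and $l^3\log n=O(n)$, where $l$ is constant or tends to infinity. For every $\epsilon>0$ there is an infinitely differentiable density in $\mathcal P_m$ such that*

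$$F(\mathcal C;Y)\ge1-1/c-\epsilon\qquad\text{and, w.h.p.,}\qquad\hat I_{\rm MX}\le\epsilon.$$

*Proof.* Fix a small $\delta>0$ and put $u=1/c+2\delta<1$. Let $\zeta$ be a smooth function with values in $[0,1]$ that equals $1$ near $[0,1/c+\delta]$ and $0$ near $u$. Let $\phi$ be a smooth 1-periodic function with mean zero that vanishes near the integers and satisfies $\max|\phi|<1$ and $\int_0^1|\phi|\ge1-\delta$. Take $\mathcal C$ uniform on $[0,1]^m$ and

$$P(Y=1\mid\mathbf x)=\begin{cases}\frac12+\delta\,\zeta(x_1)\sin(\omega x_1),&x_1\le u,\\[3pt] \frac12+\frac12\,\phi\big(k\frac{x_1-u}{1-u}\big)\,\phi(x_2),&x_1>u.\end{cases}$$

We choose $\omega$ and the integer $k$ below. As $\delta\to0$, we have $F(\mathcal C;Y)\to1-1/c$ uniformly in both.

*Few cuts fall in $[u,1]$.* Represent each cut by a threshold at the largest sample value to its left. Suppose first that $l\to\infty$. Only $C_1$ has positive marginal information, so it is sorted first w.h.p. Its regression function equals $1/2$ on $[u,1]$ and does not depend on $k$. By Hoeffding's inequality, w.h.p. all intervals $B$ of its atoms satisfy

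$$n_B(\hat p_B-\bar p_B)^2\le\log n.$$

For a small $\kappa=\kappa(\delta)>0$ and all large $\omega$, the set $\{x\in[0,1/c+\delta]:|\cos\omega x|\ge\kappa\}$ is a finite union of intervals of total length greater than $1/c$. For large $n$ it contains more than $N/c=l$ of the points $a/N$, $0<a<N$. For one of them, $\pi_1$ has no cut between atoms $a$ and $a+1$.

By (3), the mean positions of these two atoms differ by $(1+o(1))/N$. Taylor's formula gives $|\bar p_a-\bar p_{a+1}|\ge\delta\kappa\omega/(2N)$. Since $n/N^3=\Omega(\log n)$, we can fix $\omega$ so large that (7) yields

$$\sqrt{G_a}\ge\sqrt{\lfloor n/N\rfloor}\,\frac{\delta\kappa\omega}{2N}-2\sqrt{\log n}\ge5\sqrt{\log n}.$$

Four consecutive bins inside $[u,1]$ would have merge cost at most $16\log n$, by (1) with $p=1/2$. This contradicts Lemma 4.1. Hence w.h.p. at most $t=3$ thresholds of $C_1$ lie in $[u,1]$. For constant $l$, the same statement holds with $t=l$, in any order of the variables.

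*Such grids have small scores.* Fix $k\ge t/\delta$. The interval $[u,1]$ consists of $k$ periods. For a set $J$ of $t$ periods, obtain $C_1^J$ from $C_1$ by rounding the values in each period outside $J$ to the midpoint of that period. For one of the finitely many $J$, the final grid is also a threshold grid of $\mathcal C^J=\{C_1^J,C_2,\dots,C_m\}$.

Since $\phi$ has mean zero,

$$\mathbb E\,\big|P(Y=1\mid\mathcal C^J)-\tfrac12\big|\le\delta+\frac{t}{2k}\le2\delta.$$

We can thus couple $Y$ with a fair bit $Y'$ that is independent of $\mathcal C^J$, so that w.h.p. at most $3\delta n$ labels differ.

Changing a fraction $\alpha\le1/2$ of the labels changes the empirical conditional entropy given any grid by at most $h(\alpha)$. This also holds after every permutation, so $\hat I_0$ changes by at most $2h(\alpha)$.

Condition on the samples of $\mathcal C^J$. They have at most $(n+1)^{ml}$ threshold grids within the budget. With labels $Y'$, the score of each has mean zero by exchangeability, and has bounded differences $2h(1/n)$. By McDiarmid's inequality, it exceeds $\delta$ with probability $\exp(-\Omega(n/\log^2n))$. As $l=O(n^{1/3})$, a union bound gives $\hat I_{\rm MX}\le\delta+2h(3\delta)$ w.h.p. Taking $\delta$ small proves the theorem. □

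Theorem 4.2 covers the constant and logarithmic budgets discussed in [8]. For $c=2$, two variables remove almost half of the uncertainty about $Y$, yet they are scored as almost independent of it.

## 5 INTERMEDIATE BUDGETS

We now show that above the threshold $(n/\log n)^{1/3}$, noise prevents long bins.

### 5.1 The first stage

**Lemma 5.1.** *Let $l^3\log n/n\to\infty$ and $l=o(n)$. Then w.h.p. $|\pi_1|=\Omega(N)$. If also $l\le\sqrt n$, then w.h.p. every bin of $\pi_1$ has at most $N^{1/5}$ atoms.*

*Proof.* Given the samples of $C_1$, the costs $G_1,G_3,G_5,\dots$ are independent. The variance of $\sqrt{\lfloor n/N\rfloor}(\hat p_a-\hat p_{a+1})$ is bounded below. Whatever its mean, (7) and the Berry–Esseen theorem give

$$P(G_a>t)\ge\bar\Phi(\kappa\sqrt t)-O(\sqrt{N/n})$$

for a constant $\kappa$. Hence w.h.p. $\Omega(N)$ boundaries have $G_a>4$. By Lemma 4.1, either all of them are cuts or $|\pi_1|\ge l-2$. This proves the first claim.

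Let $l\le\sqrt n$. For a small constant $\epsilon>0$, the same bound gives $P(G_a>\epsilon\log n)\ge n^{-1/30}$. Since $N^{1/5}\ge n^{1/20}$, w.h.p. every interval of more than $N^{1/5}$ atoms contains a boundary with $G_a>\epsilon\log n$. It remains to show that every uncut boundary has $G_a=o(\log n)$.

This follows from Lemma 4.1 if $|\pi_1|\le l-3$. Otherwise, group the bins into at least $l/5$ disjoint quadruples of consecutive bins. At least $l/10$ quadruples have at most $10c$ atoms, and hence width $O(1/N)$ by (4). By convexity and (1), such a quadruple with union $U$ has merge cost at most

$$\sum_{\text{atoms }A\subseteq U}n_AD(\hat p_A\|\bar p_U)=O\Big(\sum_{A\subseteq U}\xi_A+\frac n{N^3}\Big).$$

By Lemma 3.2, the sum of $\xi_A$ over all atoms is $O(N)$. Some quadruple therefore has merge cost $O(1+n/N^3)=o(\log n)$, and Lemma 4.1 applies again. □

### 5.2 The second stage

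The second stage is harder, because $\pi_1$ was selected from exponentially many candidates using the same labels. We work in the range

$$l^3\log n/n\to\infty,\qquad l\le n^{3/7}. \tag{8}$$

By Lemma 5.1, w.h.p. $K=|\pi_1|=\Theta(N)$. For an interval $B$ of atoms of $C_2$, define the **standardized noise**

$$w(B)=\sqrt{2/K}\;W(\pi_1\times\{B\}).$$

Apply Lemma 3.2 separately to the intervals with positive and with negative noise. This gives a constant $\kappa_1$ such that, w.h.p., every family $\mathcal B$ of disjoint intervals satisfies

$$\sum_{B\in\mathcal B}|w(B)|\le\kappa_1\sqrt{|\mathcal B|N}. \tag{9}$$

Thus a partition that exhausts the budget collects a bounded amount of noise per bin. Inside any long interval, one can collect more.

**Lemma 5.2.** *Assume (8). For all $M,\epsilon>0$ there is a constant $r$ such that w.h.p. the following holds. Every interval of at least $\epsilon N$ atoms of $C_2$ can be split into $t\le l/3$ intervals $B_1,\dots,B_t$, each of at most $r$ atoms, with*

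$$w(B_1)+\dots+w(B_t)\ge Mt.$$

*Proof.* See the Appendix, where we show that $w$ has a centered Gaussian local limit despite the selection of $\pi_1$. □

**Lemma 5.3.** *Let $l^3\log n/n\to\infty$ and $l=o(n^{2/5})$. For every $\epsilon>0$, w.h.p. all bins of $\pi_2$ have fewer than $\epsilon N$ atoms.*

*Proof.* Suppose that $\pi_2$ has a bin $U$ with $|U|\ge\epsilon N$. We construct a better candidate in three steps, tracking the sum of $w$ over all bins.

First, split $U$ by Lemma 5.2 with $M=6c\kappa_1+1$. The number of pieces is $t\ge\epsilon N/r$. By (9), $|w(U)|=o(N)$, so the sum rises by at least $Mt-o(N)$.

Second, add a cut after every $\lceil N^{1/5}\rceil$ atoms. This destroys and creates $O(N^{4/5})$ bins. By (9), the sum changes by $o(N)$.

Third, restore the budget. Suppose there are now $l+e$ bins with $e>0$. Then $e\le t+N^{4/5}\le 3t/2\le l/2$. Group consecutive bins into at least $l/2$ disjoint pairs $(B,B')$. By (9), the quantities $|w(B)|+|w(B')|+|w(B\cup B')|$ add up to at most $2\kappa_1N$. Merge the $e$ pairs for which this quantity is smallest. The sum drops by at most $4c\kappa_1e\le6c\kappa_1t$.

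The resulting partition $\pi$ has at most $l$ bins, each of $O(N^{1/5})$ atoms, and

$$W(\pi_1\times\pi)-W(\pi_1\times\pi_2)\ge\sqrt{K/2}\,\big(t-o(N)\big)=\Omega(N^{3/2}).$$

The other terms of (6) cannot offset this gain. By Lemma 5.1 and (3), the cells of $\pi_1\times\pi$ have diameter $O(N^{-4/5})$. Lemma 3.2 therefore gives

$$\lambda(\pi_1\times\pi)-\lambda(\pi_1\times\pi_2)\le O(nN^{-8/5}+N)=O(N^{7/5}\log n).$$

In any grid on $C_1,C_2$, every cell has $\Omega(n/N^2)$ samples, by (3) and (4). Moreover, $\tau_z^2$ is at most a constant times the sum of the two side lengths of $z$, so $\sum_z\tau_z^2=O(N)$. By Lemma 3.3, both grids have $|b|=O(N^4/n+N)=o(N^{3/2})$. Hence $\pi$ scores higher than $\pi_2$, a contradiction. □

## 6 LARGE BUDGETS

A large budget only permits a fine grid, and one might expect the permutation correction to reject it. We show that the correction can instead favor it. Throughout this section, $\mathcal C$ is uniform on $[0,1]^m$ and

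$$P(Y=1\mid\mathbf x)=\tfrac14+\tfrac12x_1. \tag{10}$$

The variables $C_2,\dots,C_m$ are irrelevant. Here $\hat q\to1/2$, and $\psi$ has its unique minimum at $1/2$. Lemma 3.3 thus suggests a positive bias for most cells, which the next lemma confirms.

A **regular grid** on $C_1,\dots,C_i$ splits the atoms of each $C_t$, in a way fixed in advance, into $k_t$ intervals whose lengths differ by at most one.

**Lemma 6.1.** *For every $\theta\in(0,1)$ there are $\kappa_\theta,\mu_\theta>0$ with the following property. Let $\mathcal A$ be a regular grid with $k_1\to\infty$, with $T$ cells, and with $\mu=n/T\ge\mu_\theta$. W.h.p., every grid $\mathcal G$ that $\mathcal A$ refines satisfies*

$$\begin{aligned}b(\mathcal G)&\ge\kappa_\theta T/\mu-O(\Lambda(\mathcal G)+1)&&\text{if }|\mathcal G|\ge\theta T,\\ b(\mathcal G)&\le O(\theta T/\mu+\Lambda(\mathcal G)+1)&&\text{if }|\mathcal G|\le\theta T.\end{aligned}$$

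*The implicit constants do not depend on $\theta$.*

*Proof.* See the Appendix. □

**Theorem 6.2.** *Let $l^3\log n/n\to\infty$, and suppose that $l^{j-1}=o(n)$ and $l^j=\Omega(n)$ for some $1\le j\le m$. Under (10), there is $\delta>0$ such that w.h.p.*

$$\hat I_{\rm MX}\ge I(\mathcal C;Y)+\delta.$$

*Proof.* For all grids that involve $C_1$, the term $R$ in (6) is the same. Write $X=W+b-\lambda$ for the remainder.

Let $j=1$. Take a regular partition of $C_1$ into $\lfloor\epsilon n\rfloor\le l$ bins, for a small constant $\epsilon$. It has $\Lambda=o(n)$ by (3), and $b=\Omega(n)$ by Lemma 6.1. For this single partition, Chebyshev's inequality gives $W=o(n)$ and $\lambda=o(n)$ w.h.p. The marginal score of $C_1$ thus exceeds $I(\mathcal C;Y)$ by a constant. The estimate $\hat I_{\rm MX}$ is at least every marginal score.

Now let $j\ge2$. Then $l=o(n)$, so $C_1$ is sorted first w.h.p. The other variables play symmetric roles. At stage 1, all candidates have $|W|+|b|=O(N)$. The partition into $l$ equal bins has $\Lambda=O(n/N^2+1)$ by (4). Optimality of $\pi_1$ and Lemma 3.2 give $\Lambda(\pi_1)=O(L)$, where $L=N+n/N^2$. Consequently, all later candidate grids satisfy

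$$\Lambda+|\lambda|=O(L),\qquad\text{with } L=O(N\log n)\text{ and }L=o(n).$$

We show by induction that w.h.p. $|\pi_i|=\Omega(N)$ for all $i<j$. The case $i=1$ is Lemma 5.1. For $2\le i<j$, let $\mathcal A$ be the grid of all atoms of $C_1,\dots,C_i$. It has $\mu=n/N^i\to\infty$ and $T/\mu=N^{2i}/n$. Put

$$S=N^{(i+1)/2}+N^{2i}/n,$$

and note that $L=o(S)$. By Lemmas 3.2 and 6.1, every candidate for $\pi_i$ with at most $\theta N$ bins has $X\le O(\sqrt\theta S)+o(S)$. It suffices to exhibit a candidate with $X=\Omega(S)$, and then to take $\theta$ small.

- If $i=2$ and $l\le n^{3/7}$, apply Lemma 5.2 to the whole axis with $M=1$. The resulting candidate has $\Omega(N)$ bins and $W=\Omega(N^{3/2})$.
- Otherwise $N^{(i+1)/2}=o(N^{2i}/n)$. For $i=2$ this follows from $l>n^{3/7}$, and for $i\ge3$ from $l^4/n\to\infty$. Take $l$ equal bins, for which $|W|=o(S)$ by Lemma 3.2.

In both cases the induction hypothesis shows that the grid has $\Omega(T)$ cells. Lemma 6.1 gives $b\ge\Omega(N^{2i}/n)-O(L)$. Hence $X=\Omega(S)$, which completes the induction.

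At stage $j$, let $\pi$ be a regular partition with $\lfloor\epsilon n/N^{j-1}\rfloor$ bins. For a small constant $\epsilon$ this is within the budget. Let $\mathcal A$ be the product of $\pi$ with the grid of all atoms of $C_1,\dots,C_{j-1}$, so that $1/\epsilon\le\mu\le2/\epsilon$ for large $n$. The candidate $\pi_1\times\dots\times\pi_{j-1}\times\pi$ has at least $\theta T$ cells, for a constant $\theta>0$ that does not depend on $\epsilon$.

Choose $\epsilon\le1/\mu_\theta$. Then $b=\Omega(n)$ by Lemma 6.1, whereas $|W|=O(\sqrt{nN})=o(n)$. Thus $X=\Omega(n)$ after stage $j$, and later stages do not lower the score. □

If $l=o(n)$, the score of $\{C_1\}$ alone converges to the true value. In the range of Theorem 6.2, an FDD search therefore prefers adding irrelevant variables, by a margin that does not vanish.

*Proof of Theorem 3.1.* Assume (5), which forces $m\le3$ and $l=o(\sqrt n)$. Lemma 5.1 shows that the bins of $\pi_1$ are short. If $m=3$, then $l=o(n^{1/3})$, and Lemma 5.3 does the same for $\pi_2$. Consistency follows from Lemma 3.4.

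If the first condition in (5) fails, pass to a subsequence on which $l^3\log n=O(n)$ and $l$ is constant or tends to infinity. Theorem 4.2 gives inconsistency.

If only the second condition fails, let $j\le m$ be the smallest integer with $l^j\ne o(n)$. Pass to a subsequence on which $l^j=\Omega(n)$, and apply Theorem 6.2. □

## 7 RELATED WORK

The estimator we analyze is due to Mandros et al. [8]. It combines the reliable mutual information of [7] with the constrained partitioning of Reshef et al. [10]. For pairs of variables, Reshef et al. [11] prove consistency of an estimator of the maximal information coefficient that equipartitions one axis and optimizes the other. There, no optimized partition has to serve a variable that has not yet been seen.

Lugosi and Nobel [6] and Silva and Narayanan [12] establish consistency of histogram methods with data-dependent partitions, under complexity and shrinking-cell conditions. Lemma 3.4 and Corollary 3.5 follow this familiar principle. Our contribution is to decide when the iterative procedure produces the required cells by itself, and to prove failure for all other budgets.

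Cabeli et al. [3] and Marx et al. [9] use iterative discretization with description-length penalties. The consistency theorem of [9] takes an iterated limit in which the bin volumes vanish, and the growth of the number of selected bins is examined empirically. We know of no earlier necessary and sufficient condition for an iterative discretization scheme.

The difficulty that interactions pose for greedy methods is well known for decision trees. See Tan et al. [13] for lower bounds in high dimensions. The balance between a smooth signal and a logarithmic noise level is also familiar, from jump-penalized regression [2] and from stopping rules for trees [14]. In [14], stopping at the noise level yields accurate local averages under a condition that excludes pure interactions. For Lipschitz signals, the corresponding scale is our lower threshold, which the iterative procedure must exceed.

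## 8 DISCUSSION

Theorem 3.1 gives, for cOP, the joint criterion in $m$ and $n$ left open in [8]. Its lower threshold does not depend on $m$, because the first stage sees only one variable. Its upper threshold decreases with $m$. For $m=3$ they differ only by the factor $(\log n)^{1/3}$, so a budget such as $l\approx n^{1/3}/(\log n)^{1/6}$ is consistent, while no budget $l\approx n^\alpha$ is.

The theorem is asymptotic and concerns consistency over a whole class. It does not say that the estimator fails on a given dataset, and we report no experiments. Since anchoring removes the lower threshold at the cost of $\sqrt l$ cuts, it seems preferable to tuning $l$ into the window.

Our counterexamples are special cases of mixed-type data, so the negative results apply in that setting too. We prove sufficiency only for a binary target and continuous explanatory variables. The equal-frequency variant of [8], and schemes that revisit variables, are not covered.

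## 9 CONCLUSION

We asked when cuts chosen for one variable at a time preserve the information in all variables together. For reliable mutual information with constrained optimal partitioning, consistency holds exactly for $(n/\log n)^{1/3}\ll l\ll n^{1/m}$, and hence for no budget once there are four variables. Reserving a few cuts restores consistency in every dimension. A natural next question is whether a bounded number of additional passes over the variables can do the same.

## APPENDIX

### Bias expansion (Lemma 3.3)

Let $p$ range over a compact subset of $(0,1)$, and put $v=p(1-p)$. Uniformly for $p+x/s\in[0,1]$,

$$sD\Big(p+\frac xs\,\Big\|\,p\Big)=\frac{x^2}{2sv}-\frac{(1-2p)x^3}{6s^2v^2}+\frac{(1-3v)x^4}{12s^3v^3}+O\Big(\frac{|x|^5}{s^4}\Big).$$

We take $x$ to be a centered sum of $s=n_z$ labels, in two ways. For $\bar\xi_z$ the labels are independent, and we set $p=\bar p_z$ and $\rho=\tau_z^2$. For $\gamma(s)$ they are drawn without replacement, and we set $p=\hat q$ and $\rho=s/n$. W.h.p. $\hat q$ is bounded away from $0$ and $1$. In both cases,

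$$\mathbb Ex^2=sv+O(s\rho),\qquad\mathbb Ex^3=sv(1-2p)+O(s\rho),\qquad\mathbb Ex^4=3s^2v^2+O(s+s^2\rho).$$

In the first case, add the Bernoulli cumulants and expand them around $\bar p_z$, where the linear terms cancel. In the second, use the standard central moments of the hypergeometric distribution. Hoeffding's inequality holds in both cases [5] and gives $\mathbb E|x|^5=O(s^{5/2})$.

Taking expectations yields

$$\frac12+\frac{\psi(p)-1/12}{s}+O(s^{-3/2}+\rho).$$

Subtracting the two cases proves the lemma. □

### Noise in long intervals (Lemma 5.2)

Fix $r$, and divide the atoms of $C_2$ into consecutive **blocks** of $r$ atoms, leaving a remainder of fewer than $r$. Draw two distinct blocks uniformly at random, independently of the data. In Steps 1 and 2, implicit constants may depend on $r$.

**Claim.** *The vector of all $w(B)$, with $B$ an interval inside one of the two blocks, converges in distribution to a centered Gaussian vector with covariances $|B\cap B'|^2/(|B||B'|)$.*

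For an interval $B$ consisting of atoms $a+1,\dots,a'$, write $B^\circ=(a/N,a'/N]$. We consider cells $z=g\times B$ with $|g|\le N^{1/5}$ and $|B|\le r$. By Lemma 5.1, w.h.p. this includes all $g\in\pi_1$. Let $z^\circ$ be the set of samples in the deterministic box $g^\circ\times B^\circ$. With $e_i=Y_i-\eta_i$, define

$$v_z=\mathbb E\sum_{i\in z^\circ}e_i^2,\qquad T_z=v_z^{-1/2}\sum_{i\in z^\circ}e_i,\qquad V_z=v_z^{-1}\sum_{i\in z^\circ}e_i^2,$$

where the expectation is unconditional. Then $v_z=\Theta(n|g|/N^2)=\Omega(n^{1/7})$. Put

$$\xi_z^\circ=\tfrac12(T_z^2-V_z),\qquad w^\circ(B)=\sqrt{2/K}\sum_{g\in\pi_1}\xi^\circ_{g\times B}.$$

We compare $w$ with $w^\circ$ conditionally on $(C_1,C_2)$. We then find the limit of $w^\circ$ conditionally on $(C_1,Y)$, which fixes $\pi_1$.

*Step 1: replacing $w$ by $w^\circ$.* Condition on samples of $C_1,C_2$ that satisfy (3) and (4). By (8), $\sqrt{\log n/n}=o(1/N)$. The symmetric difference of $z$ and $z^\circ$ therefore lies in four boxes of probability $o(|g|/N^2)$, and has $o(v_z)$ elements by (4). The box $g^\circ\times B^\circ$ has diameter $o(1)$, so

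$$v_z=(1+o(1))\,n_z\bar p_z(1-\bar p_z).$$

Uniformly in $z$, the Taylor expansion of $D$ above now gives $\bar\xi_z\to1/2$ and $\xi_z-T_z^2/2\to0$ in probability. Chebyshev's inequality gives $V_z\to1$ in probability.

Thus $\Delta_z=\xi_z-\bar\xi_z-\xi_z^\circ$ tends to zero in probability, uniformly in $z$. It has conditional mean zero, and it is uniformly sub-exponential by Hoeffding's inequality. By uniform integrability, there are $t_0>0$ and $\epsilon_n\to0$ such that

$$\mathbb Ee^{t\Delta_z}\le1+t^2\,\mathbb E\big[\Delta_z^2e^{t_0|\Delta_z|}\big]\le e^{\epsilon_nt^2}\qquad\text{for }|t|\le t_0.$$

Fix a partition $\pi$ of $C_1$ with bins of at most $N^{1/5}$ atoms, and a sign $\sigma_B$ for each interval $B$ with $|B|\le r$. Sort the cells $g\times B$, $g\in\pi$, into $2r(r+1)$ classes. The class records the parity of the position of $g$ in $\pi$, the length $|B|$, and the first atom of $B$ modulo $r+1$.

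Two cells in one class are separated by a whole atom on some axis. By (3), their sets $z\cup z^\circ$ are disjoint, so the $\Delta_z$ in a class are independent. A class has at most $N^2$ cells. Chernoff's bound with $t=\min\{t_0,(\epsilon_nN)^{-1/2}\}$ shows that the sum of $\sigma_B\Delta_{g\times B}$ over a class is at most

$$O\big(\sqrt{\epsilon_n}\,N^{3/2}+N\big)=o(N^{3/2}),$$

except with probability $e^{-(r+1)N}$. There are at most $2^{(r+1)N}$ choices of $\pi$ and the signs. A union bound and $K=\Theta(N)$ give, w.h.p.,

$$\sum_{|B|\le r}|w(B)-w^\circ(B)|=o(N).$$

On two random blocks, $w-w^\circ$ therefore tends to zero in probability.

*Step 2: the limit of $w^\circ$.* Let $\mathcal F$ be generated by the samples of $(C_1,Y)$. Given $\mathcal F$, the partition $\pi_1$ is fixed, and the values $C_{2,i}$ are independent with uniformly bounded densities. For an atom $A$ of $C_2$, put

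$$\alpha_{iA}=\mathbb E[e_i\mathbf 1\{C_{2,i}\in A^\circ\}\mid\mathcal F],\qquad\beta_{iA}=\mathbb E[e_i^2\mathbf 1\{C_{2,i}\in A^\circ\}\mid\mathcal F].$$

Both are functions of $(C_{1,i},Y_i)$ of size $O(1/N)$.

For a fixed $z=g\times A$, their sums over $\{i:C_{1,i}\in g^\circ\}$ have unconditional means $0$ and $v_z$, respectively. Apply Bernstein's inequality and a union bound over the $O(N^3)$ pairs $(g,A)$. W.h.p. each such sum has $O(Nv_z)$ terms, and

$$\sum_i\alpha_{iA}=O\big(\sqrt{v_z\log n/N}\big),\qquad\sum_i\beta_{iA}=(1+o(1))v_z.$$

In particular, $\sum_i|\alpha_{iA}\alpha_{iA'}|=O(v_z/N)$ for all atoms $A,A'$. We now argue conditionally on $\mathcal F$, on this event. All estimates are uniform in $g$ and in the two blocks.

Let $A$ range over the $2r$ atoms of the blocks. The vector $(T_{g\times A})_A$ is a sum of independent vectors of size $o(1)$. Its mean tends to zero and its covariance matrix tends to the identity. It therefore converges to a standard normal vector $(Z_A)_A$. Likewise $V_{g\times B}\to1$. By Bernstein's inequality, all moments of these variables are bounded.

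Continuity of the density gives $v_{g\times A}/v_{g\times B}\to1/|B|$ for $A\subseteq B$. Hence the $\xi^\circ_{g\times B}$ converge, jointly and with all moments, to

$$\frac12\bigg(\frac1{|B|}\Big(\sum_{A\subseteq B}Z_A\Big)^2-1\bigg).$$

These limits have covariances $|B\cap B'|^2/(2|B||B'|)$.

For the means we need a rate. With $z=g\times B$ and $\alpha_{iB}=\sum_{A\subseteq B}\alpha_{iA}$, conditional independence gives

$$\mathbb E[\xi_z^\circ\mid\mathcal F]=\frac{(\sum_i\alpha_{iB})^2-\sum_i\alpha_{iB}^2}{2v_z}=O\Big(\frac{\log n}{N}\Big).$$

So $w^\circ(B)$ has conditional mean $O(\log n/\sqrt N)=o(1)$. Different $g\in\pi_1$ involve disjoint sets of samples, and $K\to\infty$. Lyapunov's central limit theorem, together with Step 1, proves the Claim.

*Step 3: choosing the cuts.* Put $M'=2M+1$ and $d=\lceil(\log r)^{3/4}\rceil$. Call a block **good** if all its intervals have $w>-d$, and it contains $d$ consecutive atoms that each have $w>3M'+2$. Isolating these atoms splits a good block into at most $d+2$ pieces, with total noise at least $3M'd\ge M'(d+2)$.

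In the Gaussian limit, every $w(B)$ is standard normal, and distinct atoms are independent. The limiting probability that a block is not good is thus

$$p_r\le r^2e^{-d^2/2}+\big(1-\bar\Phi(3M'+2)^d\big)^{\lfloor r/d\rfloor}.$$

Since $d^2/\log r\to\infty$ and $d/\log r\to0$, we have $p_r=o(r^{-3})$ as $r\to\infty$. By the Claim, the fraction of blocks that are not good has first moment tending to $p_r$ and second moment tending to $p_r^2$. For large fixed $r$, there are therefore w.h.p. at most $N/r^4$ such blocks.

Let $U$ have at least $\epsilon N$ atoms. Split it into the blocks it contains and at most two end pieces, and split each good block as above. For large $r$, the number $k$ of good blocks in $U$ is at least $\epsilon N/(2r)$. The remaining pieces number at most $N/r^4+2$. By (9), their total noise is at least $-2\kappa_1N/r^2$.

If $r$ is large enough in terms of $\epsilon$ and $\kappa_1$, the number of pieces is $t\le2k(d+2)$, and their total noise is at least

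$$(M'-1)\,k(d+2)\ge Mt.$$

Each piece has at most $r$ atoms. Finally, $t\le(d+2)N/r+2\le l/3$ for large $r$. □

### Bias of coarsened regular grids (Lemma 6.1)

Each interval of $\mathcal A$ on axis $t$ holds at least $n/(4k_t)$ samples. Call a cell of $\mathcal A$ **thin** if it holds fewer than $8^{-i}\mu$ samples.

The ranks on different axes are independent uniform permutations. Intersecting the sides of a cell one at a time therefore gives hypergeometric counts. Applying Chernoff's bound at each step shows that a cell is thin with probability at most $ie^{-\Omega(\mu)}$. For large $\mu_\theta$, the expected number of thin cells is at most $T/(2\mu^3)$.

It follows that w.h.p. there are at most $T/\mu^2$ thin cells. For $\mu\ge\log n$ this is Markov's inequality. For $\mu<\log n$ we have $T/\mu^2\ge n/\log^3n$. Swapping two ranks changes the number of thin cells by at most four, so Azuma's inequality for random permutations applies.

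A cell of $\mathcal G$ with fewer than $8^{-i}\mu$ samples consists of thin cells only. Hence

$$\sum_z\frac1{n_z}=O\Big(\frac{|\mathcal G|}{\mu}+\frac T{\mu^2}\Big),\qquad\sum_zn_z^{-3/2}=O(T\mu^{-3/2}).$$

We also have $\sum_z\tau_z^2\le\Lambda(\mathcal G)$ and $\sum_zn_z/n=1$. For $\mu_\theta\ge1/\theta$, the upper bound follows from Lemma 3.3 and $n_z^{-3/2}\le1/n_z$.

For the lower bound, let $|\mathcal G|\ge\theta T$. For large $n$, at most $\theta k_1/2$ intervals of $\mathcal A$ on the first axis meet the middle $\theta n/10$ ranks. Thus at most $\theta T/2$ cells of $\mathcal G$ have a first side that meets these ranks. At most $T/\mu^2\le\theta T/4$ cells are empty, if $\mu_\theta$ is large.

This leaves at least $\theta T/4$ nonempty cells. By (3) and (10), they satisfy $|\bar p_z-1/2|\ge\theta/50$, and so $\psi(\bar p_z)-\psi(1/2)=\Omega(\theta^2)$. By the Cauchy–Schwarz inequality, their values $1/n_z$ add up to at least

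$$\frac{(\theta T/4)^2}{n}=\frac{\theta^2T}{16\mu}.$$

All other nonempty cells have $\psi(\bar p_z)\ge\psi(1/2)$, and $\psi(\hat q)\to\psi(1/2)$. Lemma 3.3 now gives

$$b(\mathcal G)\ge\Big(\Omega(\theta^4)-O(\mu^{-1/2})-o(1)\Big)\frac T\mu-O(\Lambda(\mathcal G)+1).$$

Choosing $\mu_\theta$ large enough completes the proof. □
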